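\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ea}{\mathcal{E}^{\rm adj}}
\newcommand{\Ed}{\mathcal{E}^{\rm det}}
\newcommand{\Er}{\mathcal{E}^{\rm ran}}
\newcommand{\xd}{x^{\dagger}}
\newcommand{\yd}{y^{\delta}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Rg}{Rg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\newtheorem{teo}{Theorem}
\newtheorem{coro}[teo]{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{exmp}{Example}

\title{Minimal errors of adjoint-free regularization for monotone equations and order optimality of iterated Arnoldi-Tikhonov methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

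\begin{document}
\maketitle

\begin{abstract}
Arnoldi-Tikhonov methods regularize an ill-posed equation $Tx=y$ without using the adjoint of $T$. This paper determines, up to constant factors, the smallest worst-case error that any algorithm can achieve with $\ell$ products with $T$ at noise level $\delta$. The worst case is over monotone matrices of all orders with singular values $\sigma_j\le j^{-a}$, and over solutions $(T^*T)^\nu w$ with $\|w\|\le1$. For $\nu<1/4$ the adjoint does not improve the order of the error. For $\nu>1/4$ every deterministic adjoint-free algorithm saturates at $\delta^{1/3}$, while the minimal error of randomized adjoint-free algorithms has the order
\[
\delta^{\frac{2\nu}{2\nu+1}}+\min\{\delta^{1/3},\ell^{-a/2}\}+\ell^{-(a+1)/2}.
\]
The case $\nu=1/4$ is settled as well. The iterated Arnoldi-Tikhonov method attains the deterministic bound, and it attains the randomized bound when random vectors are added to its solution subspace.
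\end{abstract}

\section{Introduction}
Consider a compact linear operator $T$ on a real separable Hilbert space $\mathcal X$ and a solvable equation
\begin{equation}\label{eq}
Tx=y.
\end{equation}
We wish to approximate its solution of minimal norm, $\xd$, from data $\yd$ with $\|y-\yd\|\le\delta$. The benchmark for this task is classical. Under the source condition $\xd=(T^*T)^\nu w$, the best possible worst-case error has the order $\delta^{2\nu/(2\nu+1)}$, and $i$ steps of iterated Tikhonov regularization attain it when $\nu\le i$; see \cite{EHN}.

For large problems the cost of a method is dominated by products with $T$ and $T^*$, and the latter may be unavailable. Arnoldi-Tikhonov methods \cite{CMRS,GNR} avoid them by regularizing in the Krylov subspace generated by $T$ and $\yd$. Ramlau and Reichel \cite{RR} gave error estimates for this approach. Bianchi, Donatelli, Furch\`i, and Reichel \cite{BDFR} analyzed the iterated Arnoldi-Tikhonov (iAT) method, with the aim of passing the saturation rate $\delta^{2/3}$ of Tikhonov regularization. For a fixed discretization, \cite[Corollary 3]{BDFR} gives the rate $O(\delta^{2i/(2i+1)})$, provided that the Arnoldi process has approximated the whole matrix to within $O(\delta)$ in norm. This leaves open which accuracy is reached without that hypothesis, how many steps are needed as the discretization is refined, and whether the products could be put to better use.

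We answer these questions for monotone operators, that is, when $\langle Tv,v\rangle\ge0$ for all $v$, with singular values $\sigma_j\le j^{-a}$. Up to scaling, this class contains integration, Abel integral operators, and the solution operators of coercive convection-diffusion problems on bounded domains. Normality is not assumed. Our main result, Theorem~\ref{main}, gives for every $a,\nu>0$ the order of the smallest error that can be guaranteed with $\ell$ products, uniformly over the class and over the size of the discretization. For $\nu>1/4$ it reads as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Algorithms & Order of the minimal error\\
\midrule
with the adjoint & $\delta^{2\nu/(2\nu+1)}+\ell^{-2\nu(a+1)}$\\
adjoint-free, deterministic & $\delta^{1/3}+\ell^{-(a+1)/2}$\\
adjoint-free, randomized & $\delta^{2\nu/(2\nu+1)}+\min\{\delta^{1/3},\ell^{-a/2}\}+\ell^{-(a+1)/2}$\\
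\bottomrule
\end{tabular}
\end{center}
For $\nu<1/4$ the first line holds in all three cases. The iAT method attains the second line. Thus it saturates on this class at $\delta^{1/3}$ for every $i$, and no deterministic adjoint-free algorithm does better. A randomized variant attains the third line. For $\nu=i$ it reaches the rate $\delta^{2i/(2i+1)}$, with no hypothesis on the Arnoldi approximation and with a number of products of the smallest possible order.

The upper bound in the first line is classical: it corresponds to the iteration count of the conjugate gradient method for the normal equations \cite{Hanke}, \cite[Chapter 7]{EHN}. The threshold $\nu=1/4$ goes back to Kato's theorem on fractional powers \cite{Kato}. The exponent $1/3$ is known for one particular method, namely Lavrentiev regularization under adjoint source conditions; see Plato, Math\'e, and Hofmann \cite{PMH} and the references there. Qualitative results on Krylov solutions of \eqref{eq} can be found in \cite{CLR,CMN}.

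Lower bounds for deterministic algorithms with access to $T^*$ are due to Nemirovsky \cite{Nem}. Without the adjoint, general linear systems and low-rank approximation problems of order $n$ require on the order of $n$ products \cite{DEM,HHT}, and prior information on the range of $T^*$ is one remedy \cite{BHOT}. Chen et al.\ \cite{CEMMU} recently determined the adjoint-free complexity of normal linear systems whose spectrum omits a sector. Their results concern residuals and backward errors, and involve neither noise nor decaying singular values. To our knowledge, the minimal adjoint-free errors for the regularization problem have not been determined before.

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:iAT} defines the two methods and bounds their errors, and Section~\ref{sec:opt} shows that these bounds cannot be improved. Two examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:end} concludes. The technical parts of the proofs are collected in Appendix~\ref{sec:app}.

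\section{Preliminary notations and assumptions}\label{sec:pre}
Fix $a>0$ and $\nu>0$, and write $p=2\nu$. Norms of vectors and matrices are Euclidean and spectral, respectively. For a matrix $A$, we denote by $A^*$ its transpose, by $A^\dagger$ its pseudo-inverse, and by $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ its singular values, continued by zeros. We put $|A|=(A^*A)^{1/2}$.

Let $0\le\delta\le1$. A triple $(T,\xd,\yd)\in\R^{n\times n}\times\R^n\times\R^n$, with arbitrary $n$, is \emph{admissible at level $\delta$} if
\begin{gather}
\langle Tv,v\rangle\ge0\quad\text{for all }v\in\R^n,\tag{H1}\label{H1}\\
\sigma_j(T)\le j^{-a}\quad\text{for all }j\ge1,\tag{H2}\label{H2}\\
\xd=|T|^pw\ \text{ with }\ \|w\|\le1,\qquad \|T\xd-\yd\|\le\delta.\tag{H3}\label{H3}
\end{gather}
The letters $c$ and $C$ denote positive constants that depend only on $a$, $\nu$, and the fixed method parameters $i,m,\tau$ introduced below. We write $f\asymp g$ if $cg\le f\le Cg$. For $0<t\le1$, define
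\[
\psi(t)=\begin{cases}t^{2\nu}&\text{if }\nu<1/4,\\ \sqrt{t\log({\rm e}/t)}&\text{if }\nu=1/4,\\ \sqrt t&\text{if }\nu>1/4,\end{cases}
\]
and let $\psi(0)=0$. Let $t_\delta\in[0,1]$ solve $t\psi(t)=\delta$, and put $\omega(\delta)=\psi(t_\delta)$. In the three cases,
\[
\omega(\delta)=\delta^{\frac{2\nu}{2\nu+1}},\qquad \omega(\delta)\asymp(\delta\log({\rm e}/\delta))^{1/3},\qquad\omega(\delta)=\delta^{1/3}.
\]
The function $\psi$ is increasing and $\psi(t)/\sqrt t$ is nonincreasing. Hence a constant factor in the argument of $\psi$ changes its value by at most a constant factor. Since $\psi(t)\ge t^{\min\{p,1/2\}}$, we also have
\begin{equation}\label{omega}
\delta^{\frac{\mu}{\mu+1}}\le\omega(\delta)\qquad\text{for all }\mu\ge\min\{p,1/2\}.
\end{equation}

\subsection{Discretization}
Bounds that are uniform in $n$ carry over to the operator equation. Suppose that \eqref{H1}--\eqref{H3} hold in $\mathcal X$. Let $P_n$ be the orthogonal projectors onto nested $n$-dimensional subspaces with dense union, and put $T_n=P_nTP_n$ and $\xd_n=|T_n|^pw$. By compactness,
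\[
f(n):=\|T-T_n\|+\bigl\||T|^p-|T_n|^p\bigr\|\to0.
\]
In an orthonormal basis, $(T_n,\xd_n,P_n\yd)$ satisfies \eqref{H1}--\eqref{H3} with the noise level $\delta+f(n)$, and $\|\xd-\xd_n\|\le f(n)$. Once $f(n)\le\delta$, discretization therefore affects only the constants in our upper bounds. From now on $T$ is a matrix.

\subsection{Algorithms and minimal errors}
An \emph{adjoint-free algorithm with budget $\ell$} knows $a$, $\nu$, $\delta$, and $\yd$. It chooses vectors $q_1,\dots,q_\ell$ one after another, receives $Tq_j$ after choosing $q_j$, and returns a vector $\hat x$. Each choice is an arbitrary measurable function of the information received so far. In a \emph{randomized} algorithm it may also depend on a random seed. Arithmetic is exact and free of charge. An algorithm \emph{with the adjoint} may ask at each step for either $Tq_j$ or $T^*q_j$. We study the minimal errors
\[
\mathcal E(\ell,\delta)=\inf_{\text{algorithms}}\ \sup_{(T,\xd,\yd)}\E\|\xd-\hat x\|,
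\]
where the supremum is over all triples admissible at level $\delta$, and the expectation is over the seed. We write $\Ed$ and $\Er$ for deterministic and randomized adjoint-free algorithms, and $\Ea$ for randomized algorithms with the adjoint. Clearly $\Ea\le\Er\le\Ed$.

\section{The iAT method and its randomized variant}\label{sec:iAT}
\subsection{Definition of the methods}
With $k$ products, the Arnoldi process provides an orthonormal basis of
\[
\K_k(T,\yd)=\spn\{\yd,T\yd,\dots,T^{k-1}\yd\}
\]
together with its image under $T$. In case of breakdown it simply stops earlier. The iAT method uses the solution subspace $\mathcal S=\K_k(T,\yd)$. The \emph{randomized iAT (riAT) method} uses
\begin{equation}\label{S}
\mathcal S=\K_k(T,\yd)+\Rg(T^m\Omega),
\end{equation}
where $\Omega\in\R^{n\times2k}$ has independent standard normal entries and $m$ is a fixed integer with $2am>1$. The second summand is a randomized range finder in the sense of \cite{HMT}. One may take $m=1$ when $a>1/2$.

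In both cases, let $P$ be the orthogonal projector onto $\mathcal S$ and let $A=TP$. For iAT this is the Arnoldi approximation of \cite{RR,BDFR}. The computed solution is
\begin{equation}\label{iT}
\hat x=\sum_{j=1}^i\alpha^{j-1}(A^*A+\alpha I)^{-j}A^*\yd .
\end{equation}
Fix $\tau>1$, and let $\mathcal R$ be the orthogonal projector onto $\Rg(A)$. If $\|\mathcal R\yd\|\le\tau\delta$, we put $\alpha=\infty$ and $\hat x=0$. Otherwise $\alpha$ is the solution of
\begin{equation}\label{rule}
\alpha^{2i+1}\bigl\langle(AA^*+\alpha I)^{-2i-1}\mathcal R\yd,\mathcal R\yd\bigr\rangle=\tau^2\delta^2 .
\end{equation}
It exists and is unique because the left-hand side increases strictly from $0$ to $\|\mathcal R\yd\|^2$. This is the Raus--Gfrerer rule \cite{Gfr} for $A$. It is also the rule of \cite{BDFR} without the term $\|\xd\|\,\|T-A\|$, a variant considered in \cite[Section 6]{BDFR2}.

\begin{algorithm}[ht]
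\caption{The iAT and riAT methods}\label{algo}
\begin{algorithmic}[1]
\State \textbf{Input:} the map $v\mapsto Tv$, and $\yd,\delta,k,i,\tau$ (for riAT also $m$)
\State Compute an orthonormal basis $V$ of $\K_k(T,\yd)$, and $TV$, by the Arnoldi process
\State For riAT, form $T^m\Omega$, extend $V$ to an orthonormal basis of \eqref{S}, and extend $TV$
\State Find $\alpha$ from \eqref{rule}, using the singular value decomposition of $TV$
\State Return $\hat x$ from \eqref{iT}, where $A=(TV)V^*$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{algo} needs at most $k$ products for iAT and at most $(2m+3)k$ for riAT, whatever the value of $i$.

\subsection{Convergence results}
\begin{teo}\label{upper}
Let $(T,\xd,\yd)$ be admissible at level $\delta\in(0,1]$. There is a constant $C_0\ge2$, depending only on $a,\nu,\tau$, such that the following holds for every $k\ge C_0t_\delta^{-1/(a+1)}$.
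\begin{enumerate}
\item[(a)] For every $i\ge1$, the iAT solution satisfies $\|\xd-\hat x\|\le C\omega(\delta)$.
\item[(b)] If $i\ge\nu$, the riAT solution satisfies
\[
\E\|\xd-\hat x\|\le C\Bigl(\delta^{\frac{2\nu}{2\nu+1}}+\min\{\omega(\delta),\psi(k^{-a})\}\Bigr).
\]
\end{enumerate}
\end{teo}

\begin{proof}
Let $\kappa=(\tau-1)/2$. Proposition~\ref{krylov} gives $z\in\K_k(T,\yd)$ with $\|Tz-\yd\|\le(1+\kappa)\delta$ and $\|\xd-z\|\le C\omega(\delta)$. By Proposition~\ref{choice}(a) and \eqref{omega},
\begin{equation}\label{always}
\|\xd-\hat x\|\le C\omega(\delta)
\end{equation}
for both methods and every $\Omega$. This proves (a).

For (b), let $s=k^{-a}$, and take $\Gamma$ and $z$ from Proposition~\ref{random}. We claim that
\begin{equation}\label{second}
\|\xd-\hat x\|\le C\bigl(\delta^{\frac p{p+1}}+\Gamma\psi(s)\bigr).
\end{equation}
If $\Gamma s\psi(s)\le\kappa\delta$, then $\|Tz-\yd\|\le(1+\kappa)\delta$, and \eqref{second} follows from Proposition~\ref{choice}, part (a) for $p\le1$ and part (b) for $p>1$. Suppose that $\Gamma s\psi(s)>\kappa\delta$. If $t_\delta\le s$, then $\omega(\delta)\le\psi(s)$. If $t_\delta>s$, then $\omega(\delta)=\delta/t_\delta\le\Gamma\psi(s)/\kappa$. In either case \eqref{second} follows from \eqref{always}. Now take expectations and use $\E\Gamma\le C$.
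\end{proof}

\begin{rmk}
If $\sigma_j(T)\asymp j^{-a}$, the hypothesis $\|T-A\|=O(\delta)$ of \cite[Corollary 3]{BDFR} requires $k\ge c\delta^{-1/a}$ on fine discretizations, since $\rank A\le k$. For $\nu<1/4$, Theorem~\ref{upper} gives the optimal rate after only $O(\delta^{-1/((a+1)(2\nu+1))})$ steps.
\end{rmk}

\section{Optimality of the methods}\label{sec:opt}
\begin{teo}\label{main}
Let $a>0$ and $\nu>0$. For the class \eqref{H1}--\eqref{H3}, uniformly in $\ell\ge1$ and $0\le\delta\le1$,
\begin{align}
\Ea(\ell,\delta)&\asymp\delta^{\frac{2\nu}{2\nu+1}}+\ell^{-2\nu(a+1)},\label{Eadj}\\
\Ed(\ell,\delta)&\asymp\omega(\delta)+\psi(\ell^{-a-1}),\label{Edet}\\
\Er(\ell,\delta)&\asymp\delta^{\frac{2\nu}{2\nu+1}}+\min\{\omega(\delta),\psi(\ell^{-a})\}+\psi(\ell^{-a-1}).\label{Eran}
\end{align}
For $\ell$ above a constant, the order \eqref{Edet} is attained by iAT with $k=\ell$, and the order \eqref{Eran} by riAT with $i\ge\nu$ and $k=\lfloor\ell/(2m+3)\rfloor$. Here the methods are run with the noise level $\delta'=\max\{\delta,t'\psi(t')\}$, where $t'=(C_0/k)^{a+1}$.
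\end{teo}

\begin{proof}
We begin with the upper bounds. For bounded $\ell$ they are achieved by $\hat x=0$, so let $\ell$ be large. A triple admissible at level $\delta$ is admissible at level $\delta'$, and $t_{\delta'}=\max\{t_\delta,t'\}$. Hence Theorem~\ref{upper} applies at level $\delta'$. If $\delta'=\delta$, it gives the upper bounds in \eqref{Edet} and \eqref{Eran} directly. If $\delta'>\delta$, then by \eqref{always} both errors are at most $C\psi(t')\le C\psi(\ell^{-a-1})$.

For \eqref{Eadj}, observe that
\[
2^{-a}\begin{bmatrix}0&-T^*\\T&0\end{bmatrix},\qquad 2^{-ap}\begin{bmatrix}\xd\\0\end{bmatrix},\qquad 2^{-a(p+1)}\begin{bmatrix}0\\\yd\end{bmatrix}
\]
is an admissible triple with a skew-symmetric matrix. A product with this matrix costs one product with $T$ and one with $T^*$. Apply the last statement of Proposition~\ref{krylov} at the level $\max\{\delta,C\ell^{-(a+1)(p+1)}\}$, with $C$ large enough to respect the budget.

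We turn to the lower bounds. The two triples with $n=1$, $T=\delta^{1/(p+1)}$, $\xd=\pm T^p$, and $\yd=0$ cannot be distinguished, so $\Ea\ge\delta^{p/(p+1)}$. Together with Proposition~\ref{lowadj}, this proves \eqref{Eadj}. For $\nu<1/4$ the three right-hand sides have the same order, and we are done. For $\nu\ge1/4$ the remaining terms are supplied by Propositions~\ref{plateau} and~\ref{lowexact}.
\end{proof}

\begin{coro}\label{cost}
For the class \eqref{H1}--\eqref{H3}, a budget $\ell(\delta)$ permits the worst-case error $O(\delta^{2\nu/(2\nu+1)})$ as $\delta\to0$ if and only if it is bounded below, for small $\delta$, by a positive multiple of the following quantity.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccc}
\toprule
&$\nu<1/4$&$\nu=1/4$&$\nu>1/4$\\
\midrule
with the adjoint&$\delta^{-\frac1{(a+1)(2\nu+1)}}$&$\delta^{-\frac2{3(a+1)}}$&$\delta^{-\frac1{(a+1)(2\nu+1)}}$\\
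adjoint-free, deterministic&$\delta^{-\frac1{(a+1)(2\nu+1)}}$&$\infty$&$\infty$\\
adjoint-free, randomized&$\delta^{-\frac1{(a+1)(2\nu+1)}}$&$\delta^{-\frac2{3a}}|\log\delta|^{\frac1a}$&$\delta^{-\frac{4\nu}{a(2\nu+1)}}$\\
\bottomrule
\end{tabular}
\end{center}
The entry $\infty$ means that no budget independent of $n$ suffices.
\end{coro}

\begin{proof}
For $\nu\ge1/4$ we have $\omega(\delta)/\delta^{2\nu/(2\nu+1)}\to\infty$. This excludes deterministic adjoint-free algorithms, and by \eqref{Eran} the condition for randomized ones is $\psi(\ell^{-a})=O(\delta^{2\nu/(2\nu+1)})$. In the other cases the condition is $\ell^{-2\nu(a+1)}=O(\delta^{2\nu/(2\nu+1)})$. Solve these conditions for $\ell$.
\end{proof}

\begin{rmk}
For $\nu>1/4$, the error $\Er$ passes through three phases as $\ell$ grows. It decreases like $\ell^{-(a+1)/2}$ until $\ell\asymp\delta^{-2/(3(a+1))}$. It then stays at the level $\delta^{1/3}$ until $\ell\asymp\delta^{-2/(3a)}$. Finally, it decreases like $\ell^{-a/2}$ until the optimal accuracy is reached. Because of the plateau, the exponent of the randomized cost in Corollary~\ref{cost} jumps at $\nu=1/4$.
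\end{rmk}

\section{Examples}\label{sec:ex}
Both examples are analytical. The first shows the saturation of Krylov methods for a single, familiar operator. The second shows that \eqref{H1} cannot be dropped.

\begin{exmp}
Let $(Tx)(s)=\int_0^sx(r)\,dr$ on $L^2(0,1)$. This operator is monotone, and $\sigma_j=2/((2j-1)\pi)\le1/j$. The function $\xd(s)=\cos(\pi s/2)$ is an eigenfunction of $T^*T$, so it satisfies source conditions of every order. For $0<t\le1/2$, let $\yd$ vanish on $(0,t)$ and agree with $T\xd$ elsewhere. The noise level is at most $\delta=t^{3/2}$. Every element of $\K_k(T,\yd)$ vanishes on $(0,t)$. Hence the error of iAT is at least $\sqrt{t/2}=\delta^{1/3}/\sqrt2$ for all $k$, $i$, and $\alpha$. On a sufficiently fine discretization, riAT reaches the expected error $O(\delta^{2/3})$ with $O(\delta^{-4/3})$ products. With the adjoint, $O(\delta^{-1/6})$ products suffice.
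\end{exmp}

\begin{exmp}
Let $0<\eta\le1$, let $u\perp e_1$ be a unit vector, and put
\[
T=\tfrac12e_1(e_1+\sqrt\eta\,u)^*,\qquad \xd=2^{-p-1}(e_1+\sqrt\eta\,u).
\]
Then \eqref{H2} and the source condition hold, and $\langle Tv,v\rangle\ge-\frac\eta8\|v\|^2$. The exact data do not depend on $u$, and a product $Tq$ reveals only $\langle u,q\rangle$. The second part of the proof of Proposition~\ref{plateau} shows that every randomized adjoint-free algorithm has worst-case error at least $c\sqrt\eta$ when $n=5\ell+5$. Thus any fixed violation of monotonicity destroys convergence uniformly in $n$, even for exact data.
\end{exmp}

\section{Conclusion and extensions}\label{sec:end}
For monotone equations with $\sigma_j\le j^{-a}$ and H\"older source conditions, the worst-case relation between noise, work, and accuracy is now known up to constants, with and without the adjoint. Iterated Arnoldi-Tikhonov methods attain it in both adjoint-free settings. The lower bounds concern the whole class, and particular operators, such as symmetric ones, can be easier. We have not treated a fixed small number of adjoint products, stochastic noise, or an a posteriori choice of $k$.

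\appendix
\section{Appendix}\label{sec:app}
\numberwithin{equation}{section}
\setcounter{equation}{0}
We use the following standard facts about matrices without further comment. Singular values satisfy $\sigma_{j+k-1}(X+Y)\le\sigma_j(X)+\sigma_k(Y)$ and $\sigma_{j+k-1}(XY)\le\sigma_j(X)\sigma_k(Y)$. If $XX^*\le YY^*$, then $X=YQ$ with $\|Q\|\le1$. The square root preserves the order of positive semidefinite matrices. Throughout, $\kappa=(\tau-1)/2$.

\subsection{Error estimates}
In this subsection $T$ satisfies \eqref{H1} and \eqref{H2}. For $t>0$, let $R_t=t(T+tI)^{-1}$. Then $TR_t=t(I-R_t)$, so \eqref{H1} gives
\begin{equation}\label{res}
\langle R_tv,(I-R_t)v\rangle\ge0,\qquad\|R_t\|\le1,\qquad\|I-R_t\|\le1,\qquad\|TR_t\|\le t.
\end{equation}
The first lemma is a quantitative form of Kato's theorem \cite{Kato}; closely related bounds are in \cite{PMH}.

\begin{lem}\label{kato}
For $0<t\le1$, we have $\|R_t|T|^p\|\le C\psi(t)$.
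\end{lem}

\begin{proof}
Let $\|v\|=1$ and $u=R_t^*v$, so that $\|u\|\le1$ and $\|T^*u\|\le t$. For $s>0$, put $g=(I-R_s)u=s^{-1}TR_su$. By \eqref{res},
\[
\|g\|^2\le\langle g,u\rangle=s^{-1}\langle R_su,T^*u\rangle\le t/s .
\]
Let $E_s$ be the spectral projector of $|T|$ for $(s,\infty)$. Then $\|E_su\|\le\|g\|+s^{-1}\|TR_su\|=2\|g\|$. Therefore
\[
\||T|^pu\|^2=\int_0^12ps^{2p-1}\|E_su\|^2\,ds\le8p\int_0^1s^{2p-1}\min\{1,t/s\}\,ds\le C\psi(t)^2.\qedhere
\]
\end{proof}

The next lemma is the source of the exponent $a+1$. It combines the argument behind Carleman's criterion for Jacobi matrices \cite{Akh} with the known bound for products of subdiagonal entries in the Arnoldi process \cite{Moret,GNR}.

\begin{lem}\label{gmres}
For $t>0$, $L\ge1$, and $b\in\R^n$,
\[
\min_{\zeta\in\K_{L+1}(T,b)}\|b-(T+tI)\zeta\|\le\bigl(2{\rm e}^{-a}\,tL^{a+1}\bigr)^{-1/4}\|b\|.
\]
In particular, for $t\le1$, GMRES halves the residual within $Ct^{-1/(a+1)}$ steps.
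\end{lem}

\begin{proof}
If the Arnoldi process breaks down, the minimum is zero, because $T+tI$ is invertible. Otherwise $(T+tI)V_{L+1}=V_{L+2}H$, where $V_j$ contains the first $j$ Arnoldi vectors and $H$ is an upper Hessenberg matrix with subdiagonal entries $\eta_1,\dots,\eta_{L+1}>0$. Choose $\xi\in\R^{L+2}$ with $\xi_1=1$ and $\xi^*H=0$. The minimum equals $\|b\|\dist(e_1,\Rg H)=\|b\|/\|\xi\|$.

Let $\xi^{(j)}$ consist of the first $j$ entries of $\xi$, let $S_j=\|\xi^{(j)}\|^2$, and let $H_j=V_j^*(T+tI)V_j$. The first $j$ equations in $\xi^*H=0$ read $\xi^{(j)*}H_j=-\eta_j\xi_{j+1}e_j^*$. By \eqref{H1}, for $2\le j\le L+1$,
\[
tS_j\le\xi^{(j)*}H_j\xi^{(j)}=-\eta_j\xi_j\xi_{j+1}\le\tfrac12\eta_j(S_{j+1}-S_{j-1}).
\]
Hence $S_{j+1}\ge(1+2t/\eta_j)S_{j-1}$. Multiply these inequalities and use $S_2\ge S_1=1$ to get
\[
\|\xi\|^4\ge S_{L+2}S_{L+1}\ge\prod_{j=2}^{L+1}\Bigl(1+\frac{2t}{\eta_j}\Bigr)\ge2t\sum_{j=2}^{L+1}\frac1{\eta_j}\ge2tL\Bigl(\prod_{j=2}^{L+1}\eta_j\Bigr)^{-1/L}.
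\]
The last product is the determinant of the triangular submatrix of $V_{L+2}^*TV_{L+1}$ with rows $3,\dots,L+2$ and columns $2,\dots,L+1$. It is therefore at most $\prod_{j\le L}\sigma_j(T)\le(L!)^{-a}\le({\rm e}/L)^{aL}$.
\end{proof}

\begin{prop}\label{krylov}
Let $(T,\xd,\yd)$ be admissible at level $\delta\in(0,1]$. For some $k\le C_0t_\delta^{-1/(a+1)}$, one can compute with $k$ products a vector $z\in\K_k(T,\yd)$ such that
\[
\|Tz-\yd\|\le(1+\kappa)\delta,\qquad\|\xd-z\|\le C\omega(\delta).
\]
If $T^*=-T$, the same holds with $t_\delta$ replaced by $\delta^{1/(p+1)}$ and $\omega(\delta)$ by $\delta^{p/(p+1)}$.
\end{prop}

\begin{proof}
Let $t_j=2^{-j}$, $U_0=I$, and $U_{j+1}=R_{t_j}U_j$. There is a constant $C_1$ with
\begin{equation}\label{U}
\|U_j\xd\|\le C_1\psi(t_j),\qquad\|TU_j\xd\|\le C_1t_j\psi(t_j)\qquad(j\ge0).
\end{equation}
This is trivial for $j\le1$. For $j\ge2$ it follows from $\|TR_{t_{j-1}}\|\le t_{j-1}$ and Lemma~\ref{kato} applied to $R_{t_{j-2}}$, since all factors are commuting contractions.

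If $T$ is skew-symmetric, then \eqref{U} holds with $t^p$ in place of $\psi(t)$. Indeed, let $r=\lceil p+1\rceil$. The indices $j<r$ are again trivial. For $j\ge r$, the last $r$ factors show that $U_j$ has modulus at most $\min\{1,2^rt_j/s\}^r$ at an eigenvalue of $T$ of modulus $s$, and $T$ is normal. In this case, read $\psi(t)=t^p$ in the rest of the proof.

Put $\Theta(t)=t\psi(t)$, so that $\Theta(t_j)\le2^{p+1}\Theta(t_{j+1})$. Let $\varepsilon=\min\{1/2,\kappa/(C_1+1)\}$, and let $J\ge1$ be the first index with $\Theta(t_J)\le\varepsilon\delta$. Then $\Theta(t_J)\ge c\delta$, and hence $ct_\delta\le t_J\le t_\delta$.

We carry out $J$ inexact steps of iterated Lavrentiev regularization. Start with $z_0=0$. Given $z_j$, let $r_j=\yd-Tz_j$ and $z_{j+1}=z_j+\zeta_j$, where restarted GMRES provides $\zeta_j$ with
\[
(T+t_jI)\zeta_j=r_j-g_j,\qquad\|g_j\|\le2^{j-J}\varepsilon\delta .
\]
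Then
\begin{align*}
r_{j+1}&=R_{t_j}r_j+(I-R_{t_j})g_j,\\
\xd-z_{j+1}&=R_{t_j}(\xd-z_j)-t_j^{-1}R_{t_j}(\yd-T\xd-g_j).
\end{align*}
From \eqref{res} and \eqref{U} we obtain
\[
\|r_j\|\le C_1\Theta(t_j)+(1+\varepsilon)\delta\quad(j\le J),\qquad\|\xd-z_J\|\le C_1\psi(t_J)+2\delta/t_J .
\]
So $z=z_J$ satisfies the two asserted bounds. Moreover, $\|r_j\|\le C2^{(p+1)(J-j)}\delta$, so step $j$ needs at most $C(J-j)$ halvings of the residual. By Lemma~\ref{gmres}, the total number $k$ of products is at most
\[
C\sum_{j<J}(J-j)2^{j/(a+1)}\le C2^{J/(a+1)}\le C_0t_\delta^{-1/(a+1)}.
\]
Each product raises the degree in $T$ by at most one, so $z\in\K_k(T,\yd)$.
\end{proof}

\begin{prop}\label{random}
Assume \eqref{H3}. Let $k\ge2$ and $s=k^{-a}$, and let $A$ be the matrix of the riAT method. There are a random variable $\Gamma\ge1$ with $\E\Gamma\le C$ and a vector $z\in\Rg(T^m\Omega)$ such that
\[
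\|\xd-z\|\le\Gamma\psi(s),\qquad\|T(\xd-z)\|\le\Gamma s\psi(s),\qquad\|T-A\|\le\Gamma\psi(s).
\]
\end{prop}

\begin{proof}
Let
\[
B=\begin{bmatrix}(T/s)^m\\(T/s)^{m+1}\end{bmatrix},\qquad\Gamma_0=\|(I-Q)B\|,
\]
where $Q$ is the orthogonal projector onto $\Rg(B\Omega)$. If $2k>n$, then $\Gamma_0=0$ almost surely. Otherwise \cite[Theorem 10.6]{HMT}, with target rank and oversampling both equal to $k$, gives
\[
\E\Gamma_0\le3\sigma_{k+1}(B)+4\Bigl(\frac1k\sum_{j>k}\sigma_j(B)^2\Bigr)^{1/2}.
\]
Since $\sigma_j(T^r)\le(r/j)^{ar}$ for all integers $r\ge1$, we have $\sigma_j(B)\le C(k/j)^{am}$ for $j>k$. As $2am>1$, it follows that $\E\Gamma_0\le C$.

Write $R=R_s$. For any $x\in\R^n$, put $v=R^m(I+R)^mx$. Then $\|v\|\le2^m\|Rx\|$, and $x_s:=(T/s)^mv$ equals $(I-R^2)^mx$. From $x-x_s=\sum_{j<m}(I-R^2)^jR^2x$ and \eqref{res}, both $\|x-x_s\|$ and $s^{-1}\|T(x-x_s)\|$ are at most $2^m\|Rx\|$. Choose $g$ with $\|Bv-B\Omega g\|\le\Gamma_0\|v\|$, and let $z=(T/s)^m\Omega g$. Then
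\[
\max\{\|x-z\|,\ s^{-1}\|T(x-z)\|\}\le2^m(1+\Gamma_0)\|Rx\| .
\]
For $x=\xd$, Lemma~\ref{kato} gives the first two bounds with $\Gamma=C(1+\Gamma_0)$. For $x=|T|w'$ with $\|w'\|\le1$, the same lemma with $p=1$ gives $\|T-A\|=\|(I-P)|T|\,\|\le\Gamma\sqrt s\le\Gamma\psi(s)$.
\end{proof}

\subsection{The parameter choice method}
The rule \eqref{rule} succeeds as soon as the solution subspace contains one good vector. The proof uses standard tools for regularized projection methods; compare \cite{Gfr,Neu,PV}.

\begin{prop}\label{choice}
Assume $\|T\|\le1$ and \eqref{H3} with $\delta>0$. Let $P$ be any orthogonal projector, let $A=TP$, and let $\hat x$ be given by \eqref{iT} and \eqref{rule}. Suppose that $z=Pz$ satisfies $\|Tz-\yd\|\le(1+\kappa)\delta$.
\begin{enumerate}
\item[(a)] With $\mu=\min\{p,1\}$, we have $\|\xd-\hat x\|\le C\bigl(\|\xd-z\|+\delta^{\mu/(\mu+1)}\bigr)$.
\item[(b)] If $1<p\le2i$, then $\|\xd-\hat x\|\le C\bigl(\|\xd-z\|+\|T-A\|+\delta^{p/(p+1)}\bigr)$.
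\end{enumerate}
\end{prop}

\begin{proof}
We first show that if $z=|A|^\mu v+d$ with $\|v\|\le1$ and $0<\mu\le2i$, then
\begin{equation}\label{approx}
\|z-\hat x\|\le C\bigl(\|d\|+\delta^{\mu/(\mu+1)}\bigr).
\end{equation}
Put $t=\sqrt\alpha$, $s=\delta^{1/(\mu+1)}$, $B=(I+A^*A/\alpha)^{-1/2}$, and $M=|A|B$, with $B=I$ if $\alpha=\infty$. The matrix applied to $\yd$ in \eqref{iT} has norm at most $i/t$ and maps $Az$ to $z-B^{2i}z$. Since $Az=Tz$,
\begin{equation}\label{split}
\|z-\hat x\|\le\|B^{2i}z\|+i\tau\delta/t .
\end{equation}
If $\yd$ is replaced by $Az$, the square root of the left-hand side of \eqref{rule} becomes $\|MB^{2i}z\|$, and it changes by at most $(1+\kappa)\delta$. Hence $\|MB^{2i}z\|\le2\tau\delta$ in all cases, and $\|MB^{2i}z\|\ge\kappa\delta$ if $\alpha<\infty$.

Now $B^{2i}z=M^\mu B^{2i-\mu}v+B^{2i}d$. Splitting the spectrum of $M$ at $s$ gives
\[
\|B^{2i}z\|\le s^\mu+\|d\|+s^{-1}\|MB^{2i}z\|\le(1+2\tau)s^\mu+\|d\|.
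\]
If $t\ge s$, then $\delta/t\le s^\mu$. If $t<s$, then $\|M\|\le t$ gives $\kappa\delta\le t^{\mu+1}+t\|d\|$, so that $\delta/t\le(s^\mu+\|d\|)/\kappa$. With \eqref{split}, this proves \eqref{approx}.

For (a), Hansen's inequality \cite{Han} states that $PX^\mu P\le(PXP)^\mu$ for $X\ge0$ and $0<\mu\le1$. With $X=T^*T$ it gives $P|T|^{2\mu}P\le|A|^{2\mu}$. Thus $P\xd=|A|^\mu v$ with $\|v\|\le1$, and we take $d=P(z-\xd)$.

For (b), take $\mu=p$, $v=w$, and $d=z-\xd+(|T|^p-|A|^p)w$. It remains to recall that $\||T|^p-|A|^p\|\le C\|T-A\|$ for $p>1$; see \cite{PV}. For a direct proof, extend $|\lambda|^p$ from $[-1,1]$ to a compactly supported function $\phi$ that is smooth away from $0$. Its Fourier transform is $O(|\xi|^{-p-1})$, so $\int|\xi\hat\phi(\xi)|\,d\xi<\infty$. Fourier inversion then gives $\|\phi(X)-\phi(Y)\|\le C\|X-Y\|$ for symmetric $X,Y$. Apply this to $\left[\begin{smallmatrix}0&T^*\\T&0\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}0&A^*\\A&0\end{smallmatrix}\right]$.
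\end{proof}

\subsection{Lower bounds for noisy data}\label{sec:noisy}
In this subsection $\nu\ge1/4$. We construct a monotone matrix for which a smooth solution has a component of size $\psi(t)$ that enters the data only with the factor $t$.

Let $\theta=2^{-a}/5$ and $0<t\le\theta^2$. If $\nu>1/4$, put $d=1$. If $\nu=1/4$, let $d$ be the largest integer with $\theta^{d+1}\ge t$. Put $s_j=\theta^j$ for $j\le d$ and $s_{d+1}=t$. Let
\[
Z=\begin{bmatrix}Z_0&b\\0&t\end{bmatrix}\in\R^{(d+1)\times(d+1)}
\]
be the upper triangular matrix with $Z_{jj}=s_j$ and $Z_{jk}=2\sqrt{s_js_k}$ for $j<k$. For $D\in\R^{M\times M}$ and a unit vector $u\in\R^M$, define
\[
T(D,u)=\begin{bmatrix}Z_0&bu^*\\0&D\end{bmatrix}.
\]

\begin{lem}\label{core}
\leavevmode
\begin{enumerate}
\item[(a)] If $\langle Dv,v\rangle\ge t\langle v,u\rangle^2$ for all $v$ and $\|D\|\le\frac12(2\rank D)^{-a}$, then $T(D,u)$ satisfies \eqref{H1} and \eqref{H2}.
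\item[(b)] There is a vector $\xi=(\xi',\rho)=|Z|^pw$, with $\|w\|\le1$, whose last entry satisfies $c\psi(t)\le\rho\le\psi(t)$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $\langle Zv,v\rangle=(\sum_j\sqrt{s_j}v_j)^2\ge0$. The quadratic form of $T(D,u)$ at $(v',v)$ is at least that of $Z$ at $(v',\langle v,u\rangle)$, which proves \eqref{H1}. The rows of $Z$ satisfy $\|Z^*e_j\|^2\le2s_j^2$. Deleting the first $j-1$ rows therefore shows that $\sigma_j(Z)\le2\theta^j\le\frac12(2j)^{-a}$. Thus both block rows of $T(D,u)$ have $j$th singular value at most $\frac12(2j)^{-a}$, and \eqref{H2} follows.

In (b) it suffices to achieve $\rho\ge c\psi(t)$, since $w$ can be scaled down. Let $\nu>1/4$ and $J=\lceil\nu\rceil$. By the polar decomposition and $\|Z\|\le1$, the vector $Z^*(ZZ^*)^Je_1$ has the form $|Z|^pw$ with $\|w\|\le1$. All entries of $Z$ are nonnegative, so its last entry is at least $2\theta^{2J}\sqrt{\theta t}$.

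Let $\nu=1/4$. The largest possible value of $\rho^2$ is
\[
\langle|Z|e_{d+1},e_{d+1}\rangle=\frac2\pi\int_0^\infty\bigl\langle(ZZ^*+s^2I)^{-1}Ze_{d+1},Ze_{d+1}\bigr\rangle\,ds .
\]
For $j\le d$ and $s_j/2\le s\le s_j$, the Cauchy--Schwarz inequality bounds the integrand below by $\langle Ze_{d+1},e_j\rangle^2/(\|Z^*e_j\|^2+s^2)\ge4t/(3s_j)$. These $d$ intervals are disjoint. The right-hand side is therefore at least $4td/(3\pi)\ge c\psi(t)^2$.
\end{proof}

\begin{prop}\label{plateau}
If $\nu\ge1/4$, then $\Ed(\ell,\delta)\ge c\,\omega(\delta)$ and $\Er(\ell,\delta)\ge c\min\{\omega(\delta),\psi(\ell^{-a})\}$.
\end{prop}

\begin{proof}
We may assume $\delta>0$. Let $t\le\min\{\theta^2,t_\delta\}$, and let $D$ be $tuu^*$ or $tI$. The subspace $\R^d\times\spn\{u\}$ reduces $T=T(D,u)$, and $T$ acts on it as $Z$. Hence
\[
\xd=(\xi',\rho u),\qquad \yd=(Z_0\xi'+\rho b,\ 0)
\]
satisfy \eqref{H3}, because $\|T\xd-\yd\|=t\rho\le\delta$. The data do not depend on $u$.

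For a deterministic algorithm, take $t=\min\{\theta^2,t_\delta\}$ and $M=\ell+1$. Run the algorithm with these data and the matrix $Z_0\oplus0$. Choose $u$ orthogonal to the second blocks of its $\ell$ queries, and let $D=tuu^*$. The matrices $T(D,u)$ and $T(D,-u)$ give the same answers as $Z_0\oplus0$, and both triples are admissible. Their solutions differ by $2\rho$, so one of the two errors is at least $\rho\ge c\,\omega(\delta)$.

For a randomized algorithm, take $M=5\ell+4$, $t=\min\{\theta^2,t_\delta,\frac12(2M)^{-a}\}$, and $D=tI$. Let $u$ be uniformly distributed on the unit sphere. Apply the Gram--Schmidt process to the second blocks of $q_1,\dots,q_\ell,\hat x$. This gives $f_1,\dots,f_{\ell+1}$, where $f_j=0$ if there is no new direction. Given the seed and $\langle u,f_1\rangle,\dots,\langle u,f_{j-1}\rangle$, the vector $f_j$ is determined, and the remaining component of $u$ is rotation invariant in a space of dimension at least $M-\ell$. Hence $\E\sum_j\langle u,f_j\rangle^2\le(\ell+1)/(M-\ell)=1/4$. Averaging over $u$ and the seed,
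\[
\E\|\xd-\hat x\|\ge\rho\,\E\Bigl(1-\sum_j\langle u,f_j\rangle^2\Bigr)^{1/2}\ge\tfrac34\rho\ge c\min\{\omega(\delta),\psi(\ell^{-a})\}.\qedhere
\]
\end{proof}

\subsection{Lower bounds for exact data}
To bound a minimal error from below by $c\varepsilon$, it suffices to draw a random triple, independent of the seed, such that with probability at least $1/2$ the triple is admissible and the error is at least $\varepsilon$. Condition \eqref{H2} allows only $O(\ell)$ singular values of size $\ell^{-a}$. We therefore need matrices that remain hard after a number of queries proportional to their rank. As in Braverman et al.\ \cite{BHSW}, we use that the unexplored block of a Gaussian matrix is again Gaussian.

Let $G\in\R^{N\times(N+2)}$ have independent standard normal entries, and put
\[
S=\frac1{3\sqrt N}\begin{bmatrix}0&-G^*\\G&0\end{bmatrix}\in\R^{(2N+2)\times(2N+2)}.
\]
Let $f$ be the first unit vector, and let $\Pi$ be the orthogonal projector onto $\ker S$. Almost surely, $\ker S=\ker G\times\{0\}$ has dimension two.

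\begin{lem}\label{gauss}
There is an absolute integer $K\ge1$ with the following property. Let $N\ge KL$. Let $v_1,\dots,v_L$ be vectors such that $v_j$ depends only on $Sv_1,\dots,Sv_{j-1}$ and on a seed independent of $G$. With probability at least $3/4$,
\begin{gather}
\|S\|\le1,\quad\|S^\dagger\|\le KN,\quad\|S^\dagger f\|\le K\sqrt N,\quad K^{-1}\le\sqrt N\|\Pi f\|\le K,\label{G1}\\
\|\Pi v\|\le\tfrac12\|v\|\quad\text{for all }v\in\spn\{v_1,\dots,v_L\}.\label{G2}
\end{gather}
\end{lem}

\begin{proof}
The probability that $\|G\|\le3\sqrt N$ tends to one as $N\to\infty$, and the Frobenius norm satisfies $\E\|G^\dagger\|_F^2=N$; see \cite[Section 10.1]{HMT}. By rotation invariance, $\E\|(G^\dagger)^*e_1\|^2\le1$, and $\mathbb P(\|\Pi f\|^2>r)=(1-r)^{N/2}$ for $0\le r\le1$. With Markov's inequality, \eqref{G1} holds with probability at least $7/8$ when $K$ is large.

Fix the seed and write $v_j=(v_j',v_j'')\in\R^{N+2}\times\R^N$. At step $j$, reveal $Gv_j'$ and $G^*v_j''$, and then also $G^*(Gv_j')$. After $j-1$ steps, let $\mathcal Q$ be the span of the vectors $v_r'$, and let $\mathcal P$ be the span of the vectors $v_r''$ and $Gv_r'$, for $r<j$. We denote orthogonal projectors by $P_{\mathcal Q}$, $P_{\mathcal P}$, and so on. Every revealed vector is a linear function of $G$ selected on the basis of earlier ones. So, conditionally on them, $GP_{\mathcal Q}$ and $P_{\mathcal P}G$ are known, and the block $G'\colon\mathcal Q^\perp\to\mathcal P^\perp$ of $G$ is standard Gaussian. The subspace
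\[
\mathcal W=\{v\in\mathcal Q^\perp:\ P_{\mathcal P}Gv\in G\mathcal Q\}
\]
is known and has dimension at least $N-3L$. Since $G\mathcal Q\subset\mathcal P$,
\[
\mathcal N:=P_{\mathcal Q^\perp}\ker G=\{v\in\mathcal Q^\perp:\ Gv\in G\mathcal Q\}=\mathcal W\cap\ker G' .
\]
Thus $\mathcal N$ is a subspace of $\mathcal W$ of dimension at most two, and its conditional law is invariant under the orthogonal group of $\mathcal W$.

Let $f_j$ be the normalized component of $v_j'$ in $\mathcal Q^\perp$, or zero if there is none. It is known as well. For $g\in\ker G$ we have $\langle f_j,g\rangle=\langle f_j,P_{\mathcal Q^\perp}g\rangle$, so $\|P_{\ker G}f_j\|\le\|P_{\mathcal N}f_j\|$. It follows that
\[
\E\sum_{j\le L}\|P_{\ker G}f_j\|^2\le\frac{2L}{N-3L}.
\]
For large $K$, the sum is at most $1/4$ with probability at least $7/8$. This implies \eqref{G2}.
\end{proof}

\begin{prop}\label{lowadj}
For every $\nu>0$, we have $\Ea(\ell,\delta)\ge\Ea(\ell,0)\ge c\,\ell^{-p(a+1)}$.
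\end{prop}

\begin{proof}
Put $N=K(\ell+1)$, $s=\frac12(2N+2)^{-a}$, $t=s/(4K^2N)$, and $\eta=t^{p+1}\sqrt N/(2K)$. Let
\[
T=tI+sS,\qquad\yd=\eta f,\qquad\xd=T^{-1}\yd .
\]
Both $Tq$ and $T^*q$ are determined by $Sq$. So Lemma~\ref{gauss} applies to $q_1,\dots,q_\ell,\hat x$. Suppose that its conclusions hold. Then \eqref{H1} and \eqref{H2} are satisfied. Since $S$ is skew-symmetric, $\Pi\xd=\eta\Pi f/t$ and $\|(I-\Pi)\xd\|\le\eta\|S^\dagger f\|/s$. By \eqref{G1},
\[
\frac{t^p}{2K^2}\le\|\Pi\xd\|\le\frac{t^p}2,\qquad\|(I-\Pi)\xd\|\le\frac14\|\Pi\xd\| .
\]
In particular $\|\xd\|\le t^p$, and \eqref{H3} holds because $|T|\ge tI$. By \eqref{G2}, $\|\Pi\xd-\hat x\|\ge\frac{\sqrt3}2\|\Pi\xd\|$. Hence $\|\xd-\hat x\|\ge\frac12\|\Pi\xd\|\ge ct^p$, and $t\asymp\ell^{-a-1}$.
\end{proof}

The next lemma is where the absence of the adjoint enters. If a problem is embedded at random in a much larger space, an algorithm can use essentially only the data and the answers to build its output. The invariance argument is standard; compare \cite{Chewi}.

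\begin{lem}\label{hide}
Let $T_0\in\R^{M\times M}$ and $x_0\in\R^M$. Let $W\in\R^{n\times M}$ be a uniformly distributed matrix with orthonormal columns, where $n\ge(16M+2)(\ell+1)$. Run an adjoint-free algorithm with budget $\ell$ on $T=WT_0W^*$ and $\yd=WT_0x_0$. With probability at least $3/4$,
\[
\|Wx_0-\hat x\|\ge\tfrac12\dist\bigl(x_0,\ T_0\spn\{x_0,W^*q_1,\dots,W^*q_\ell\}\bigr).
\]
\end{lem}

\begin{proof}
Fix the seed. Put $q_{\ell+1}=\hat x$ and $\mathcal V_j=\spn\{\yd,q_1,Tq_1,\dots,q_j,Tq_j\}$. Given the data and the first $j$ answers, the law of $W$ is invariant under $W\mapsto OW$ for all orthogonal $O$ that fix $\mathcal V_j$ pointwise. This is clear for $j=0$. For the induction step, note that if $O$ also fixes the next query $q$, then $W\mapsto OW$ changes the answer from $Tq$ to $OTq$. Conditioning on the answer therefore preserves invariance under those $O$ that fix the answer too.

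Let $f_j$ be the normalized component of $q_j$ in $\mathcal V_{j-1}^\perp$, or zero if there is none. The nonzero $f_j$ are orthonormal, and the invariance gives $\E\|W^*f_j\|^2\le M/(n-2\ell-1)$. So $\sum_{j\le\ell+1}\|W^*f_j\|^2\le1/4$ with probability at least $3/4$. On this event, every $g\in\Rg W$ has distance at least $\|g\|/2$ from $\mathcal F=\spn\{f_1,\dots,f_{\ell+1}\}$. Finally, $\hat x\in y'+\mathcal F$ for some $y'\in\spn\{\yd,Tq_1,\dots,Tq_\ell\}$. Take $g=Wx_0-y'$.
\end{proof}

\begin{prop}\label{lowexact}
If $\nu\ge1/4$, then $\Er(\ell,\delta)\ge\Er(\ell,0)\ge c\,\psi(\ell^{-a-1})$.
\end{prop}

\begin{proof}
Let $J=\lceil\nu\rceil$, $L=\ell+2J+2$, and $N=K'L$, where the integer $K'\ge\max\{K,\theta^{-2}\}$ depends only on $a$ and $\nu$ and is fixed below. Put
\[
s=\tfrac16(4N+6)^{-a},\qquad\beta=s/\sqrt N,\qquad t=s/N\asymp\ell^{-a-1}.
\]
With the matrix $Z$ of Section~\ref{sec:noisy}, define
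\[
T_0=\begin{bmatrix}Z_0&b&0\\0&t&-\beta f^*\\0&\beta f&sS\end{bmatrix}\quad\text{on }\R^d\times\R\times\R^{2N+2}.
\]
If $\nu>1/4$, let $x_0=T_0^*(T_0T_0^*)^Je_1$. If $\nu=1/4$, let $x_0=(2K)^{-1/2}(\xi',\rho,0)$, with $\xi$ from Lemma~\ref{core}.

Embed this problem as in Lemma~\ref{hide}, with $W$ independent of $G$, and regard $W$ as part of the seed. The computation of $x_0$ and $T_0x_0$, followed by the run of the algorithm, uses at most $L$ adaptively chosen products with $S$. Let $\mathcal V$ be the span of the vectors to which $S$ is applied. It contains the third blocks of $x_0$ and of all $W^*q_j$. With probability at least $1/2$, the conclusions of Lemmas~\ref{gauss} and~\ref{hide} hold together. We work on this event. Then $T_0$ satisfies \eqref{H1} and \eqref{H2} by Lemma~\ref{core}(a), since its trailing $2\times2$ block has norm at most $3s$ and order $2N+3$.

\emph{Step 1: the available vectors lie in a cone.} Let $v=(v_1,v_2,v_3)$ and $T_0v=(g_1,g_2,g_3)$, so that
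\[
g_2=tv_2-\beta\langle f,v_3\rangle,\qquad g_3=\beta v_2f+sSv_3 .
\]
Applying $\Pi$ to $g_3$ and using \eqref{G1}, we find, for every $v$,
\begin{equation}\label{v2}
\beta|v_2|\le K\sqrt N\|g_3\|,\qquad\text{that is,}\qquad t|v_2|\le K\|g_3\| .
\end{equation}
Applying $S^\dagger$ gives $s(I-\Pi)v_3=S^\dagger g_3-\beta v_2S^\dagger f$, a vector of norm at most $2K^2N\|g_3\|$. Now suppose that $v_3\in\mathcal V$. Then $\|\Pi v_3\|\le\|(I-\Pi)v_3\|$ by \eqref{G2}. Since $S^\dagger$ is skew-symmetric, $\langle f,S^\dagger f\rangle=0$, and therefore
\[
s|\langle f,v_3\rangle|\le s\|\Pi f\|\,\|\Pi v_3\|+\|S^\dagger f\|\,\|g_3\|\le3K^3\sqrt N\|g_3\| .
\]
Together with \eqref{v2}, this gives $|g_2|\le4K^3\|g_3\|$. Consequently, for all $x'\in\R^d$ and $\rho'>0$,
\begin{equation}\label{cone}
\|(x',\rho',0)-T_0v\|\ge\max\{|\rho'-g_2|,\|g_3\|\}\ge\frac{\rho'}{5K^3}\qquad\text{whenever }v_3\in\mathcal V .
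\end{equation}

\emph{Step 2: $x_0$ satisfies the source condition and is far from the cone.} Let $\nu=1/4$. By \eqref{v2}, $\|Z(v_1,v_2)\|\le2K\|T_0v\|$ for all $v$. Taking square roots of the corresponding matrix inequality gives $|Z|\oplus0\le2K|T_0|$. Hence $x_0=|T_0|^{1/2}w_0$ with $\|w_0\|\le1$. By \eqref{cone}, $\|x_0-T_0v\|\ge c\psi(t)$ whenever $v_3\in\mathcal V$.

Let $\nu>1/4$. The source condition follows from the polar decomposition and $\|T_0\|\le1$. We have $T_0^*e_1=(\theta,2\sqrt{\theta t},0)$ and $T_0T_0^*e_1=\lambda e_1+r$, where $\lambda=\theta^2+4\theta t\le1$ and $\|r\|\le2\beta\sqrt t$. By telescoping,
\[
\bigl\|x_0-\lambda^J(\theta,2\sqrt{\theta t},0)\bigr\|\le2J\beta\sqrt t .
\]
Put $\rho'=2\lambda^J\sqrt{\theta t}\ge2\theta^{2J}\sqrt{\theta t}$. Since $\beta\le N^{-1/2}$, we can fix $K'$ so large that $2J\beta\sqrt t\le\rho'/(10K^3)$. Then \eqref{cone} again gives $\|x_0-T_0v\|\ge c\psi(t)$ whenever $v_3\in\mathcal V$.

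In both cases the embedded triple, with $\xd=Wx_0$, is admissible at level $0$. By Lemma~\ref{hide}, $\|\xd-\hat x\|\ge c\psi(t)\ge c\psi(\ell^{-a-1})$.
\end{proof}

\end{document}
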